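# State-Decomposed Finite-Time Push-Sum Can Need Ω(n) Rounds at Diameter Eight for All Constant Weights, While Topology-Aware Delays Give O(Diameter)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy-preserving finite-time push-sum algorithm (PrFTPS) of Chen, Jiang, Charalambous and Shi computes an exact average over an $n$-node digraph in $O(n)$ rounds. We study how far this can be reduced by linear constant-weight iterations in which each node shares one scalar signal, with parameters designed from the whole digraph. If the randomized initialization of PrFTPS is kept, every choice of weights and output rules needs at least $n/3-7$ rounds on an explicit digraph of diameter at most 8. If the initialization is also redesigned, but received values enter only the shared substate as in PrFTPS, then $\Omega(n/\log n)$ rounds are needed on some digraphs of diameter at most 17. In contrast, the same two substates, with topology-dependent delays and initialization, give the exact average in $3d+1$ rounds on every strongly connected digraph of diameter $d$. This scheme keeps the uncertainty-based privacy guarantee of PrFTPS. All results assume exact real arithmetic.

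**Keywords:** Finite-time consensus, directed graph, state decomposition, lower bound, distributed optimization.

## I. INTRODUCTION

Consider $n$ agents that communicate over a digraph and wish to solve
$$\min_{x\in\mathbb R^p}\ \sum_{i} f_i(x),$$
where only agent $i$ knows $f_i$. Chen et al. [1] use gradient descent and compute each average gradient exactly by PrFTPS. This subroutine combines state decomposition [2] with the minimal-polynomial method for finite-time consensus [3]–[5]. After one randomized round it runs a constant-weight iteration, whose minimal polynomials have degree at most $2n$. These degrees determine the communication cost of every gradient step.

There are two natural ways to try to lower this cost.

- One can choose better weights. Wang and Ong [6] search numerically for weights with a short minimal polynomial on undirected graphs, and note that the best achievable degree is an open problem.
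- One can replace the final value theorem by a more general output rule, as in observability-based function calculation [7] and node-variant graph filters [8].

Less is known about the limits of these approaches. Hendrickx et al. [9] exhibit a graph of diameter two on which memoryless linear averaging needs three steps. They allow time-varying weights, for which twice the diameter always suffices. Zero forcing and rigid linkages [10] constrain the spectra of matrices with a given pattern, and hence their minimal polynomials. But a node may be able to compute the average long before it has seen as many values as the degree of its minimal polynomial. For general output rules, we know of no earlier lower bound that holds for all constant weights and is unbounded at fixed diameter.

Our results concern linear constant-weight schemes with $h$ substates per node, one of which is shared. PrFTPS has $h=2$. The contributions are as follows.

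1. On an explicit digraph of diameter at most 8, every exact scheme has a local minimal polynomial of degree at least $n/2$. If the initial states fill the state space, as in PrFTPS, then any output rules need at least $(n-10h-1)/3$ rounds (**Theorem 1**).
2. If received values enter only the shared substate, then $\Omega(n/(h^3\log n))$ rounds can be necessary at diameter at most 17. This holds for every one-round affine initialization (**Theorem 2**).
3. Dropping these features, we construct a private, topology-dependent scheme with $h=2$ that takes at most $3d+1$ rounds on every strongly connected digraph of diameter $d$ (**Theorem 3**).

*Notations:* $e_1$ is the first standard basis vector and $\mathbf 1$ is the all-ones vector. The degree of a nonzero rational function is the degree of its numerator minus that of its denominator. The *order* of a nonzero sequence $y(0),y(1),\dots$ is the first $k$ with $y(k)\ne0$.

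## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

The digraph is fixed and strongly connected, with $n$ nodes and diameter $d$. Node $i$ has in-neighbors $N_i^-$, out-neighbors $N_i^+$ and an input $x_i\in\mathbb R$. Vector inputs are treated one coordinate at a time. Rounds are synchronous.

### B. Constant-Weight Schemes

**Definition 1.** An *$h$-state scheme* has three parts, all of which may be designed from the whole digraph.

1. *Preparation.* Node $i$ makes a private choice $\omega_i$. In one round it sends a message to each out-neighbor, and then forms a state $\xi_i(0)\in\mathbb R^h$. For fixed $\omega_i$, its messages are affine in $x_i$, and $\xi_i(0)$ is affine in $x_i$ and the received messages.
2. *Iteration.* In round $k=0,1,\dots$, node $i$ sends its shared substate $y_i(k)=e_1^\top\xi_i(k)$ to its out-neighbors and updates
$$\xi_i(k+1)=A_i\xi_i(k)+\sum_{j\in N_i^-}b_{ij}\,y_j(k).\tag{1}$$
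The entries of $A_i\in\mathbb R^{h\times h}$ and $b_{ij}\in\mathbb R^h$ are constants. They may be zero or negative.
3. *Readout.* Node $i$ outputs an arbitrary function of its *view*. The view consists of $x_i$, $\omega_i$, the received preparation messages, and $y_j(k)$ for $j\in N_i^-$ and $k<T$.

The scheme has *horizon* $T$ if every node outputs $\frac1n\sum_i x_i$ for all inputs and private choices. It then uses $T+1$ rounds. A scheme with a finite horizon is *exact*.

Write (1) as $\xi(k+1)=P\xi(k)$, and let $c_i$ be the row vector with $y_i=c_i\xi$. As in [1], $D_i+1$ is the least degree of a nonzero polynomial $q$ with $c_i\,q(P)=0$, and $D_{\max}=\max_i D_i$. The final-value readout at node $i$ uses $y_i(0),\dots,y_i(D_i)$.

**Definition 2.** A scheme is *direct* if every $b_{ij}$ is a multiple of $e_1$.

**Definition 3.** A scheme is *fully loaded* if the following holds with the preparation messages kept at some fixed values. By varying $(x_i,\omega_i)$, each node $i$ can reach every $\xi_i(0)\in\mathbb R^h$, in such a way that $x_i$ is a nonconstant affine function of $\xi_i(0)$.

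Once its readout coefficients are known, PrFTPS is a direct two-state scheme of horizon $D_{\max}\le 2n-1$. Our time $0$ is time $1$ in [1]. Its denominator iteration depends only on the digraph, so it can be absorbed into the readout.

PrFTPS is also fully loaded. In the notation of [1], fix $x^\alpha_{i,1}(0)=1$ and the weights $p_{ji}(0)$ for $j\ne i$. This fixes the preparation messages. The hidden substate after preparation is $a_i^{\beta,\alpha}(0)$, which is free because $p_{ii}(0)$ can compensate for it. The two substates add up to $2x_i$ plus a constant.

### C. Privacy Model

The adversary sees the views of some honest-but-curious nodes and the traffic on some tapped links. Following [1], a quantity is *private* if the set of its values consistent with this information has infinite diameter.

Call a link *concealed* if it is not tapped and neither endpoint is curious. For each of its two adversary types, the topological condition in [1, Theorem 2] says that the protected node is an endpoint of a concealed link.

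## III. MAIN RESULTS

### A. Lower Bound for Arbitrary Weights and Readouts

Both lower bounds use a node $0$, called the *hub*, and the following structure. A *line of length* $m\equiv1\pmod 4$ is a path $1\to2\to\dots\to m$. Its nodes $j\equiv 1\pmod4$, called *junctions*, are linked to the hub in both directions.

For $n\equiv2\pmod4$ with $n\ge10$, let $\mathcal G_n$ consist of the hub and one line of length $n-1$. Every node is within four steps of the hub in each direction, so the diameter is at most 8.

Put $Y_i(z)=\sum_{k\ge0}y_i(k)z^{-k-1}$. Then (1) gives
$$Y_i=e_1^\top(zI-A_i)^{-1}\xi_i(0)+\sum_{j\in N_i^-}g_{ij}Y_j,\qquad g_{ij}=e_1^\top(zI-A_i)^{-1}b_{ij}.\tag{2}$$
A nonzero $g_{ij}$ has degree at most $-1$. In a direct scheme its degree is exactly $-1$.

A *thread* is a path of distinct nodes $u_0\to u_1\to\dots\to u_{\nu+1}$, with $\nu\ge3$, whose inner nodes $u_1,\dots,u_\nu$ have in-degree and out-degree one. Consecutive junctions are joined by a thread. The next lemma says that no design can switch a thread off.

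**Lemma 1.** *In an exact scheme, $g_{ij}\neq0$ for every link $j\to i$ of a thread.*

*Proof:* See Appendix A.

**Theorem 1.** *Consider an $h$-state scheme of horizon $T$ on $\mathcal G_n$.*

1. *It satisfies $D_{\max}\ge n/2-1$.*
2. *If it is fully loaded, then $T\ge(n-10h-1)/3$.*

*Proof:* See Appendix B.

**Remark 1.** For PrFTPS, part 2 gives $T\ge n/3-7$. New weights and readouts therefore improve the worst-case bound $2n-1$ by a factor of at most $6+o(1)$, even at diameter 8. For the classical iteration $x(k+1)=Wx(k)$ with the readouts of [3], [7], part 2 gives $T\ge(n-11)/3$ for every $W$.

Part 1 is in the spirit of zero-forcing bounds [10]. Part 2 does not follow from it, since the scheme of Theorem 3 has a long minimal polynomial and a short horizon.

### B. Lower Bound for Arbitrary Initialization

A designer might avoid full loading by leaving some substates empty, or by merging inputs during preparation. For direct schemes with fixed $h$, this gains at most a logarithmic factor in the worst case.

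**Theorem 2.** *For all integers $h\ge1$ and $T\ge2$, there is a digraph with $O(h^3T\log T)$ nodes and diameter at most 17 on which no direct $h$-state scheme has horizon $T$.*

*Proof:* See Appendix C.

**Remark 2.** Theorem 2 covers the iteration of [1] with any initial split, first-round weights, subsequent constant weights and readout. It does not assume privacy.

### C. A Private Scheme with Horizon 3d

The lower bounds exploit signals that bypass the hub and contaminate a node's observations. We now confine such signals to every second round. The hidden substate serves as a delay, like the virtual nodes of [11]. Separating wanted from unwanted signals by the parity of delays is an idea from interference alignment [12]. The additive masks are standard; see, for example, [13].

Fix a root $r$, and define
$$\rho=\max_i\operatorname{dist}(i,r),\qquad \sigma_i=(\rho-\operatorname{dist}(i,r))\bmod 2 .$$
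Add a self-loop at each node, and use the push-sum weights $p_{ij}=1/(1+|N_j^+|)$ for $i\in N_j^+\cup\{j\}$. An *exit* is a link from $r$ to another node. Give each link or self-loop $j\to i$ the delay $\theta_{ij}\in\{1,2\}$ satisfying
$$\theta_{ij}\equiv\sigma_i-\sigma_j+\begin{cases}1&\text{if }j\to i\text{ is an exit},\\0&\text{otherwise}\end{cases}\pmod 2.\tag{3}$$

The *weight* of a walk is the product of its weights, and its *duration* is the sum of its delays. Define the following quantities.

- $\kappa_j$ is the total weight of walks from $j$ to $r$ of duration $\rho-\sigma_j$.
- For $i\ne r$, $\alpha_i(l)$ is the total weight of walks from $r$ to $i$ of duration $l$ that visit $r$ only at the start.
- $l_i$ is the least $l$ with $\alpha_i(l)>0$.

**Algorithm 1: Parity-delayed private push-sum**

1. Node $i$ sends an arbitrary real mask $m_{ji}$ to each $j\in N_i^+$ and computes
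$$\tilde x_i=x_i-\sum_{j\in N_i^+}m_{ji}+\sum_{j\in N_i^-}m_{ij},\qquad \lambda_i=\frac{\tilde x_i}{n\kappa_i}.$$
2. It sets $(y_i(0),\hat y_i(0))$ to $(\lambda_i,0)$ if $\sigma_i=0$, and to $(0,\lambda_i)$ otherwise.
3. With $j$ ranging over $N_i^-\cup\{i\}$, it iterates
$$y_i(k+1)=\hat y_i(k)+\sum_{j:\theta_{ij}=1}p_{ij}y_j(k),\qquad \hat y_i(k+1)=\sum_{j:\theta_{ij}=2}p_{ij}y_j(k).$$
4. Every node outputs $y_r(\rho)$. Node $i\ne r$ finds this value by solving the triangular system
$$y_i(k+l_i)=\sum_{0\le t\le k/2}\alpha_i(l_i+2t)\,y_r(k-2t),\qquad 0\le k\le\rho,\quad k\equiv\rho\ (\mathrm{mod}\ 2).\tag{4}$$

**Theorem 3.** *The following hold on every strongly connected digraph.*

1. *Algorithm 1 is a two-state scheme with a column-stochastic matrix $P$ and horizon at most $\rho+2\max_i\operatorname{dist}(r,i)\le3d$.*
2. *The inputs of both endpoints of every concealed link are private.*
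3. *Substituting Algorithm 1 for PrFTPS in the gradient method of [1] leaves its iterates unchanged. The gradients of both endpoints of a concealed link, at any point, remain private over the entire run.*

*Proof:* See Appendix D.

**Remark 3.** Every exact scheme needs at least $d$ rounds, so Algorithm 1 is optimal up to a constant factor on every digraph. Unlike PrFTPS, it needs a one-time design that uses the topology. The lower bounds allow the same knowledge.

## IV. EXAMPLES

Take the links $1\to2$, $2\to3$, $3\to1$ and $3\to2$, with root $1$. Then $\rho=2$, $\sigma=(0,0,1)$ and $\kappa=(\frac12,\frac16,\frac13)$. The four links have delay one and the self-loops have delay two. The three nodes output
$$y_1(2),\qquad 2y_2(3)-\tfrac43y_2(1),\qquad 4y_3(4)-4y_3(2).$$
Each expression equals $\lambda_1/2+\lambda_2/6+\lambda_3/3$, which is the average.

On $\mathcal G_{1002}$, the theorems give the following comparison.

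| Scheme | Horizon |
|---|---|
| Final-value readout, any weights and any $h$ | at least 500 |
| PrFTPS initialization, any weights and any readout | at least 327 |
| Algorithm 1, rooted at the hub | at most 12 |

## V. CONCLUSION AND FUTURE WORK

The linear worst-case round count of PrFTPS cannot be removed by choosing other constant weights or readouts, even on digraphs of bounded diameter. With knowledge of the topology, a different use of the same two substates reduces it to $3d+1$ and preserves privacy. It remains open whether the logarithm in Theorem 2 is necessary and whether the factor 3 in Theorem 3 is optimal.

## APPENDIX

Two facts are used in both lower bounds.

*Readouts may be taken linear.* Suppose an affine function is determined by finitely many other affine functions. Its linear part then vanishes on the common kernel of their linear parts, so it lies in their span.

*The cut system.* Setting $b_{i0}=0$ for all $i$ gives the *cut system*. Let $\zeta_i(k)$ be its shared signals from the same initial state, and let $Z_i$ be their transforms. In both of our constructions, deleting the hub leaves an acyclic digraph. Hence (2) gives
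$$Y_i=Z_i+a_iY_0\qquad(i\neq0),\tag{5}$$
where $a_i$ is the sum, over paths from $0$ to $i$, of the products of the link functions $g$. Each $a_i$ is strictly proper and does not depend on the initial state.

### A. Proof of Lemma 1

Suppose the link into $u_l$ has $g=0$, where $l\in\{1,2\}$. Then $y_{u_l}$ depends only on $\xi_{u_l}(0)$. The view of $u_{l+1}$ therefore depends on no inputs other than those of $u_{l-1},u_l,u_{l+1}$. This contradicts exactness, since there are more than three nodes.

Suppose instead that the link $u_l\to u_{l+1}$ has $g=0$, where $l\ge2$. Changing $x_{u_1}$ changes the initial states only at $u_1$ and $u_2$. By (2), it changes the shared signals only at $u_1,\dots,u_l$. So the view of $u_0$ is unchanged, which is again a contradiction. ∎

### B. Proof of Theorem 1

Let $\xi^\circ$ be the state equal to $e_1$ at node 1 and zero elsewhere. From this state, $Z_1$ has degree $-1$ and $Z_j=g_{j,j-1}\cdots g_{21}Z_1$. By Lemma 1,
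$$Z_j\ne0,\qquad \deg Z_j\le-j\qquad(1\le j\le n-1).\tag{6}$$

Let $\mathcal K_j=\operatorname{span}\{c_0P^k,\,c_jP^k:k\ge0\}$. We claim that
$$\dim\mathcal K_j\ge j+1.\tag{7}$$
The matrix of the cut system is $P'=P-bc_0$ for some column $b$. Thus $\mathcal K_jP'\subseteq\mathcal K_j$, and $\mathcal K_j$ contains every row $c_jP'^k$.

By (6), the sequence $c_jP'^k\xi^\circ$ has a finite order $t\ge j-1$. The matrix $[c_jP'^{k+k'}\xi^\circ]_{k,k'=0}^{t}$ is anti-triangular with nonzero antidiagonal. Hence $c_j,c_jP',\dots,c_jP'^t$ are independent. These rows vanish on the hub's coordinates, whereas $c_0$ does not. This proves (7).

**1)** Taking $j=n-1$ in (7) gives $n\le(D_0+1)+(D_{n-1}+1)$, as required.

**2)** For a polynomial $q$ and a row $c$, write $q\cdot c=c\,q(P)$. The coefficient of $z^{-k-1}$ in $qY_i$ is $(q\cdot c_i)P^k\xi(0)$. Therefore
$$\sum_i q_i\cdot c_i=0\iff\sum_i q_iY_i\text{ is a polynomial for every }\xi(0).\tag{8}$$
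Put $R=T-1+2h$ and $J=n-5$. Node $J$ is the next-to-last junction.

*Step 1: each readout gives a relation of low degree.* By full loading, we may let $\xi(0)$ range over the whole state space with the preparation messages fixed, choosing $(x_i,\omega_i)$ as a function of $\xi_i(0)$. Then $\sum_i x_i=s\,\xi(0)+\text{const}$, where the row $s$ is nonzero on the coordinates of every node.

Let $j$ be the hub or a junction with $j\le J$. The only in-neighbor of node $j+1$ is $j$. Its view is thus determined by $\xi_{j+1}(0)$ and $y_j(0),\dots,y_j(T-1)$, so
$$s=q_j\cdot c_j+\eta_j,\qquad \deg q_j<T,$$
where $\eta_j$ is supported on node $j+1$. Since $s$ is not supported on one node, $q_j\neq0$.

Let $\phi_j$ be the characteristic polynomial of $A_{j+1}$. By induction from (1), $\eta_jP^k$ equals $\eta_jA_{j+1}^k$, placed at node $j+1$, plus a combination of $c_j,\dots,c_jP^{k-1}$. The Cayley–Hamilton theorem gives $\phi_j\cdot\eta_j=q_j'\cdot c_j$ with $\deg q_j'<h$. Consequently
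$$\phi_j\cdot s=\psi_j\cdot c_j,\qquad \psi_j=\phi_jq_j+q_j'.$$
Here $\deg\psi_j\le T-1+h$, and $\psi_j\ne0$ because $\deg(\phi_jq_j)\ge h$.

Eliminate $s$ between the hub and a junction $j\le J$. With $U_j=\phi_0\psi_j$ and $V_j=\phi_j\psi_0$, we obtain
$$U_j\cdot c_j=V_j\cdot c_0,\qquad U_j\ne0,\qquad \deg U_j,\ \deg V_j\le R.\tag{9}$$

*Step 2: the case $D_0+1\le2R+4h$.* By (9), $\mathcal K_J$ is spanned by the rows $c_0P^k$ together with the rows $c_JP^k$ for $k<R$. So (7) gives
$$J+1\le(D_0+1)+R\le3R+4h.$$

*Step 3: the case $D_0+1>2R+4h$.* For a junction $j\ge5$, let $G_j$ be the product of the four link functions from $j-4$ to $j$. Let $\pi_j$ be the product of the characteristic polynomials of $A_{j-3},\dots,A_j$. For $j=1$, put $G_1=0$ and $U_{-3}=1$, let $\pi_1$ be the characteristic polynomial of $A_1$, and omit all terms containing $G_1$.

The functions $\pi_j$, $\pi_jG_j$ and $\pi_jg_{j0}$ are polynomials of degree at most $4h$. Substituting (2) along the thread and applying (8) gives
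$$\pi_j\cdot c_j=(\pi_jG_j)\cdot c_{j-4}+(\pi_jg_{j0})\cdot c_0.$$
For $j\le J$, multiply this identity by $U_jU_{j-4}$ and use (9). It follows that the polynomial
$$\pi_j\left(U_{j-4}V_j-G_jU_jV_{j-4}-g_{j0}U_jU_{j-4}\right)$$
annihilates $c_0$. Its degree is at most $2R+4h<D_0+1$, so it is zero. Therefore
$$\frac{V_j}{U_j}=G_j\frac{V_{j-4}}{U_{j-4}}+g_{j0}.$$

The functions $a_j$ in (5) satisfy the same recursion, including at $j=1$. Hence $V_J/U_J=a_J$, and (5) gives
$$U_JZ_J=U_JY_J-V_JY_0.$$
By (8) and (9), the right side is a polynomial for every initial state. At $\xi^\circ$, (6) shows that the left side is nonzero and has degree at most $R-J$. Thus $J\le R$.

In both cases $n-4=J+1\le3R+4h=3T-3+10h$. This is the stated bound. ∎

### C. Proof of Theorem 2

Put
$$L=16hT,\qquad w=\lceil16h\ln T\rceil,\qquad F=100h^2T.$$
For $c=1,\dots,3T$, let $I_c=\{4hc+4-2h,\dots,4hc+3\}$. These are disjoint intervals of $2h$ integers, in increasing order. Call a subset of their union *admissible* if it has at least $2T$ elements and at most one in each interval.

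*Step 1: a family of offsets.* We claim that there is a list of $F$ vectors $o\in\{1,\dots,L\}^w$ with the following property. For all admissible $B_1,\dots,B_w$, some listed vector satisfies
$$\text{for every }u\in\{0,\dots,T-1\}\text{ there is an index }a\text{ with }o_a-u\in B_a.\tag{10}$$

Fix the sets $B_a$ and choose $o$ uniformly at random. Each $B_a+u$ lies in $\{1,\dots,L\}$ and has density at least $1/(8h)$ there. So (10) fails with probability at most
$$T\exp\!\big(-w/(8h)\big)\le\exp\!\big(-w/(16h)\big).$$
There are at most $(2h+1)^{3Tw}\le\exp(6hTw)$ choices of the sets. For $F$ independent vectors, the claimed property fails with probability at most $\exp(6hTw-Fw/(16h))<1$. This proves the claim.

*Step 2: the digraph.* Take a hub and $w$ lines of length $L+1$. For each listed vector $o$, add a *collector* $v$, a *listener* $\ell$ and the links $v\to\ell\to0$.

For each $a$, write $o_a=j_a+\delta_a$ with $j_a\equiv1\pmod4$ and $0\le\delta_a\le3$. Join junction $j_a$ of line $a$ to $v$ by a new thread with $4+\delta_a$ links.

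The digraph has at most $1+w(L+1)+F(6w+2)=O(h^3T\log T)$ nodes. Every node reaches the hub in at most 8 steps and is reached from it in at most 9. The diameter is therefore at most 17.

*Step 3: arrival times.* Suppose a direct scheme has horizon $T$. On each line, call the nodes $i=4hc+2$, for $1\le c\le3T$, *sources*. Fix all private choices and the inputs of all other nodes. The signals are then affine in the source inputs. The *response* of a signal to a source is its sequence of coefficients of that source's input.

The input of source $i$ affects the initial state only at $i$ and $i+1$. It can affect other nodes only through $y_{i+1}$. Hence the responses of $y_{i+1}$ and $\zeta_{i+1}$ to source $i$ agree up to and including their first nonzero term. Such a term exists by exactness.

Let $\tau_i$ be the order of this response. In the cut system, the response is generated by an autonomous system of dimension $2h$. So $\tau_i\le2h-1$ by the Cayley–Hamilton theorem. Define the *effective position* of the source as
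$$\varepsilon_i=i+1-\tau_i\in I_c.$$

Consider a collector $v$ with vector $o$, and a source $i<j_a$ on line $a$. Exactly one path from $i+1$ to $v$ avoids the hub. By Lemma 1 and directness, each of its links raises the order by exactly one. Thus
$$\text{the response of }\zeta_v\text{ to source }i\text{ has order }o_a+4-\varepsilon_i.\tag{11}$$

*Step 4: pivots.* Write $[y]$ for the vector of coefficients of the source inputs in $y$. Let
$$\mathcal W=\operatorname{span}\{\mathbf 1,[y_0(0)],\dots,[y_0(T-2)]\},\qquad \dim\mathcal W\le T.$$
Call a source on line $a$ a *pivot* if some vector of $\mathcal W$, restricted to line $a$, has its first nonzero entry at that source. Vectors with different first nonzero positions are independent, so each line has at most $T$ pivots.

The effective positions of the remaining sources on line $a$ therefore form an admissible set $B_a$. Choose a listed vector $o$ satisfying (10) for these sets, and let $v$ and $\ell$ be its collector and listener.

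*Step 5: the contradiction.* The view of $\ell$ depends on the source inputs only through $y_v(0),\dots,y_v(T-1)$. Hence, for some $t<T$,
$$\mathbf 1=\sum_{k=0}^{t}\gamma_k[y_v(k)],\qquad\gamma_t\ne0.$$
By (5), $[y_v(k)]-[\zeta_v(k)]$ is a combination of the vectors $[y_0(k')]$ with $k'<k$. Therefore
$$M:=\sum_{k=0}^{t}\gamma_k[\zeta_v(k)]\in\mathcal W.$$

Every source must influence $y_v$ by time $t$, so
$$t\ge\tau_i+\operatorname{dist}(i+1,v)\qquad\text{for every source }i.\tag{12}$$
In particular $t\ge4$. Applying (10) with $u=t-4$ gives a line $a$ and a source $i$ on it that is not a pivot and satisfies
$$\varepsilon_i=o_a+4-t.\tag{13}$$

We claim that $i<j_a$. Otherwise $i\ge j_a+1$, and every path from $i+1$ to $v$ passes through the hub and has length at least 8. Then (12) gives $\varepsilon_i\ge j_a+10-t>o_a+4-t$, contrary to (13).

By (11) and (13), the response of $\zeta_v$ to source $i$ has order exactly $t$. So $M$ is nonzero at $i$. Earlier sources on line $a$ have smaller effective positions, so their responses have order greater than $t$, and $M$ vanishes at them. Thus $i$ is a pivot, which is a contradiction. ∎

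### D. Proof of Theorem 3

**1)** The iteration has the form (1). Each $y_j$ is distributed with nonnegative weights adding up to one, and each $\hat y_j$ passes to $y_j$ with weight one. So $P$ is column-stochastic.

A shortest path from $j$ to $r$ contains no exit, and $\sigma$ alternates along it. By (3), its duration is $\operatorname{dist}(j,r)$. The number $\rho-\sigma_j-\operatorname{dist}(j,r)$ is even and nonnegative, and self-loops have delay two. Padding the path with self-loops shows that $\kappa_j>0$, so the algorithm is well defined.

Set $y_j(k)=0$ for $k<0$. Eliminating $\hat y_i$ gives
$$y_i(k)=\lambda_i\,1_{\{k=\sigma_i\}}+\sum_{j\in N_i^-\cup\{i\}}p_{ij}\,y_j(k-\theta_{ij}).$$
Hence the coefficient of $\lambda_j$ in $y_i(k)$ is the total weight of walks from $j$ to $i$ of duration $k-\sigma_j$. The masks cancel in the sum, so
$$y_r(\rho)=\sum_j\kappa_j\lambda_j=\frac1n\sum_j x_j.$$

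Summing (3) along a walk that contributes to $y_i(k)$ shows that its number of exits is congruent to $k-\sigma_i$ modulo 2. If $i\ne r$ and $k\not\equiv\sigma_i$, every such walk therefore contains an exit. Splitting it just before its last exit gives
$$y_i(k)=\sum_l\alpha_i(l)\,y_r(k-l)\qquad(k\not\equiv\sigma_i\ \mathrm{mod}\ 2).\tag{14}$$

The walks counted by $\alpha_i$ have exactly one exit. Thus $\alpha_i(l)=0$ unless $l\equiv\sigma_i-\rho+1\pmod2$. For $k\equiv\rho$, we may therefore apply (14) at time $k+l_i$, which yields (4).

The diagonal coefficient of (4) is $\alpha_i(l_i)>0$. So node $i$ can compute $y_r(\rho)$ from its own values up to time $\rho+l_i$. Finally, $l_i\le2\operatorname{dist}(r,i)$ because every delay is at most two.

**2)** Let $i\to j$ be concealed, and let $e\in\mathbb R$ be arbitrary. Replace
$$(x_i,\ x_j,\ m_{ji})\quad\text{by}\quad(x_i+e,\ x_j-e,\ m_{ji}+e).$$
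Every masked input $\tilde x$ is unchanged, and so is every message other than $m_{ji}$. The adversary's information is therefore the same. Every real value of $x_i$, and likewise of $x_j$, is consistent with it.

**3)** The gradient method of [1] uses PrFTPS only through the exact average it returns. Its iterates are therefore unchanged.

For a concealed link $i\to j$ and any $e\in\mathbb R^p$, replace $f_i(x)$ by $f_i(x)+e^\top x$ and $f_j(x)$ by $f_j(x)-e^\top x$. This preserves smoothness and strong convexity. Add $e$ to the mask on the concealed link in every call.

By part 2 and induction on the optimization step, all masked gradients, all iterates and all messages seen by the adversary are unchanged. At every point, $\nabla f_i$ has shifted by $e$ and $\nabla f_j$ by $-e$. Both gradients are therefore private. ∎
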